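\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}
\title{Quantum Reading with Gaussian Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the readout of a pure-loss memory with reflectivities $r_0<r_1$ when
the reflected light undergoes a Gaussian measurement without feed-forward. We
find the best error exponent per signal photon in two cases, with no limit on
the bandwidth: arbitrary light whose idlers are measured separately beforehand,
and Gaussian light measured jointly with its idlers. Both exponents equal
$\kappa=2(\sqrt{r_1}-\sqrt{r_0})^2/(\sqrt{1-r_0}+\sqrt{1-r_1})^2$, and one
squeezed mode attains this value. It exceeds the exponent of optimally detected
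classical light exactly when $\sqrt{1-r_0}+\sqrt{1-r_1}<\sqrt2$. We then show
that, for every memory, $\kappa$ is surpassed when non-Gaussian light and joint
detection are combined. Pirandola's Bell receiver suffices for this. For $r_1=1$
and $r_0$ close to $1$, its exponent can exceed $1.36\,\kappa$.
\end{abstract}

\maketitle

Quantum light can read a classical memory more reliably than classical light of
the same energy. Pirandola \cite{Pir} proved this for every pair of distinct
reflectivities, above a threshold energy, using two-mode squeezed vacuum (TMSV)
states and an optimal output measurement. He also proposed a practical receiver,
a continuous-variable Bell measurement followed by a $\chi^2$-test, and found
numerically that it keeps an advantage for some highly reflecting memories.
Later work bounded all transmitters and studied non-Gaussian ones under optimal
detection \cite{Nair,NairYen,Tej}, and demonstrated the effect with photon
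counters \cite{Ort}. Less is known about Gaussian receivers, of which the Bell
receiver is an example. Their limits have been studied for prescribed pairs of
states \cite{TS,Rob,Stein}. For phase-encoded memories, Dall'Arno \cite{Dall}
optimized a squeezed mode under homodyne detection, and asked what other
detectors and entanglement could add.

In this Letter we ask how far Pirandola's practical scheme can be improved while
the detection remains Gaussian. Our figure of merit is the rate at which the
error probability decays with the signal energy. For pure loss, and Gaussian
measurements without feed-forward, we determine this rate for two families of
readers. In the first the light is arbitrary, but the idlers are measured
separately and first. In the second the measurement is joint, but the light is
Gaussian. The two families have the same limit, which is reached without
entanglement. Thus neither non-Gaussian light nor joint detection improves the
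rate by itself. Used together they improve it for every memory, and the receiver
that does so is Pirandola's own.

We follow the model of Ref.~\cite{Pir}. A cell stores an equiprobable bit $u$ in
its reflectivity $r_u$, with $0\le r_0<r_1\le1$. A transmitter $T(M,L,\rho)$
prepares a state $\rho$ of $M$ signal modes and $L$ idler modes. The bandwidth
$M$ and the number $L$ are finite but otherwise free. The signals carry at most
$N$ mean photons in total, and each passes once through the pure-loss channel
$\mathcal{E}(r_u)$. A receiver measures the reflected modes and the idlers, and
guesses $u$ with error probability $P_{err}$. A family of readers has
\textit{exponent} $E$ if its best error probability is $e^{-EN+o(N)}$ as
$N\to\infty$. We write
\begin{equation}
c_u=\sqrt{r_u}=\cos\phi_u,\qquad s_u=\sqrt{1-r_u}=\sin\phi_u,\qquad
\theta=\phi_0-\phi_1\in(0,\pi/2],\qquad \mu=\cos\theta .
\end{equation}
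Two bounds are known for unrestricted receivers. Classical transmitters, i.e.,
mixtures of coherent states, satisfy \cite{Pir}
\begin{equation}
P_{err}\ge\mathcal{C}:=\tfrac12\Big(1-\sqrt{1-e^{-N(c_1-c_0)^2}}\Big).
\end{equation}
A coherent state attains this bound, so the classical exponent is $(c_1-c_0)^2$.
Arbitrary transmitters satisfy $P_{err}\ge\mu^{2N}/4$ \cite{Nair}, so no
exponent exceeds $-2\ln\mu$.

A \textit{Gaussian measurement} appends Gaussian ancillas, applies a Gaussian
unitary and homodynes the outputs \cite{RMP}. Unless stated otherwise it uses no
feed-forward. A \textit{Gaussian receiver} applies such a measurement jointly to
the reflected modes and the idlers. A \textit{local receiver} first measures the
idlers in any way, Gaussian or not. It then applies to the reflected modes a
Gaussian measurement, which may depend on the first outcome. Both receivers may
use any decision rule. Our results are governed by
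\begin{equation}
\kappa:=\frac{2(c_1-c_0)^2}{(s_0+s_1)^2}=2\tan^2\frac\theta2
=2\,\frac{1-\mu}{1+\mu}.
\label{kappa}
\end{equation}

A very simple reader reaches the exponent $\kappa$. Take one squeezed mode whose
quadrature $q=a+a^\dagger$ has mean $d>0$ and variance $v$, so that
$4N=d^2+v+v^{-1}-2$. Homodyning the reflection gives a normal variable with mean
$c_ud$ and variance $\sigma_u^2=s_u^2+c_u^2v$. The threshold that equalizes the
two errors yields
\begin{equation}
P_{err}=\frac12\erfc\frac{(c_1-c_0)\,d}{\sqrt2\,(\sigma_0+\sigma_1)} .
\label{sq}
\end{equation}
For $v=N^{-1/2}$ this is $e^{-\kappa N+o(N)}$. Since $-2\ln\mu>2\kappa$, the
general bound leaves room for more than twice this exponent. Our first result
shows that no source of light can use that room with a local receiver (all
proofs are in the Appendix).

\begin{theorem}[local receivers]\label{local}
For every transmitter with at most $N$ mean signal photons and every local
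receiver,
\begin{equation}
P_{err}\ge\tfrac12\exp\big[-\kappa N-5(\kappa N)^{1/3}\big].
\end{equation}
\end{theorem}

\noindent The bound does not depend on the bandwidth. It covers Fock states, grid
states and arbitrary entanglement among the signals. Its proof uses the fact
that homodyne detection sees only the modulus of a wave function, together with
a sharp inequality for non-negative wave functions (Lemma~\ref{pos}).

The Bell receiver is not local, because it mixes each reflected mode with an
idler. For Gaussian light this brings no gain in the exponent.

\begin{theorem}[Gaussian readers]\label{gauss}
Let $\rho$ be a Gaussian state, or a mixture of Gaussian states, with at most
$N$ mean signal photons. For every Gaussian receiver without feed-forward,
\begin{equation}
P_{err}\ge\tfrac12\exp\big[-\kappa N-13(1+\kappa N)^{3/4}\big].
\end{equation}
\end{theorem}

\noindent By Eq.~(\ref{sq}), both families have exponent exactly $\kappa$.
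Comparing $\kappa$ with $(c_1-c_0)^2$ gives the following.

\begin{corollary}[threshold reflectivity]
If $\sqrt{1-r_0}+\sqrt{1-r_1}<\sqrt2$, one squeezed mode with homodyne detection
gives $P_{err}<\mathcal{C}$ for all large $N$. If
$\sqrt{1-r_0}+\sqrt{1-r_1}>\sqrt2$, then for all large $N$ every reader covered
by Theorem~\ref{local} or~\ref{gauss} has $P_{err}>\mathcal{C}$.
\end{corollary}

\noindent The high-energy advantage that Ref.~\cite{Pir} proves for every memory
therefore survives, for these readers, only in part of the memory plane. For
nearly equal reflectivities the boundary lies at $r=1/2$.

\textit{Non-Gaussian light and the Bell receiver}.~The two theorems might
suggest that $\kappa$ limits Gaussian receivers for all light. It does not. Let
$a_{R,j}$ and $b_j$ be the annihilation operators of the $j$th reflected mode
and the $j$th idler. The Bell receiver measures the complex variables
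$y_j=a_{R,j}-b_j^\dagger$. Its $\chi^2$-test compares $X=\sum_{j=1}^M|y_j|^2$
with a threshold. We keep this receiver and change the light.

Let $|e_k\rangle$ be the uniform superposition of all
$|\mathbf n\rangle_S|\mathbf n\rangle_I$ with $n_1+\dots+n_M=k$. Our
transmitters have the form
\begin{equation}
|\psi\rangle=U^{\otimes M}\,\frac1{\sqrt W}\sum_{k=m}^{m+W-1}|e_k\rangle,
\qquad W=\lceil\sqrt M\,\rceil ,
\label{state}
\end{equation}
where $U$ is a two-mode squeezer, up to a phase shift, and $m$ and $M$ grow in
proportion to $N$. The sharp window in $k$ reshapes the tails of $X$, which
determine the error.

\begin{theorem}[Bell receiver]\label{bell}
For every $0\le r_0<r_1\le1$ there is $\kappa'>\kappa$ such that, for all large
$N$, a transmitter of the form (\ref{state}) with at most $N$ mean signal
photons achieves $P_{err}\le e^{-\kappa'N}$ with the Bell receiver. If $r_1=1$,
one can also require $\kappa'\ge1.366\,(1-\sqrt{r_0})$.
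\end{theorem}

\noindent For an ideal memory ($r_1=1$) we have
$\kappa=2(1-\sqrt{r_0})/(1+\sqrt{r_0})$. The gain over $\kappa$ therefore
exceeds $36\%$ for $r_0$ close to $1$. Table~\ref{tab} compares the exponents
for the ideal memory on which Ref.~\cite{Pir} tests the Bell receiver. There,
changing only the light more than doubles the exponent.

\begin{table}[h]
\begin{tabular}{lll}
\hline
Light & Receiver & Exponent\\
\hline
classical & optimal \cite{Pir} & $0.0061$\\
TMSV pairs & Bell \cite{Pir} & $0.046$\\
arbitrary & local (Theorem~\ref{local}) & $0.081$\\
Gaussian & Gaussian (Theorem~\ref{gauss}) & $0.081$\\
Eq.~(\ref{state}) & Bell (Theorem~\ref{bell}) & $\ge0.106$\\
arbitrary & optimal \cite{Nair} & $\le0.163$\\
\hline
\end{tabular}
\caption{Exponents per photon for $r_0=0.85$ and $r_1=1$. The second entry is
the Chernoff exponent of the Bell outcomes [see Eq.~(\ref{var})], maximized
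numerically over the squeezing per pair. No proof depends on it.}
\label{tab}
\end{table}

\textit{Decoherence and feed-forward}.~Consider now the noisy model of
Ref.~\cite{Pir}. It has $\bar n$ thermal photons per mode at the cell, and
Gaussian noise of variance $\varepsilon$ before and after the cell
($2\varepsilon$ on the idlers). In vacuum units, the total noise on a reflected
quadrature is $V_u=(1-r_u)(2\bar n+1)+(1+r_u)\varepsilon$. This noise can itself
reveal the bit, so the bandwidth must be limited, as in Ref.~\cite{Pir}. With
that limit we can also allow feed-forward.

\begin{theorem}[narrowband readers]\label{noise}
Suppose $V_0,V_1>0$, and let $\rho$ have a non-negative Wigner function and at
most $N$ mean signal photons. For every finite sequence of Gaussian operations
and measurements with feed-forward,
\begin{equation}
P_{err}\ge\frac12\Big(\frac{\min_uV_u}{\max_uV_u}\Big)^{M}
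\erfc\sqrt{\tilde\kappa\,(N+M/2)},\qquad
\tilde\kappa:=\frac{2(c_1-c_0)^2}{(\sqrt{V_0}+\sqrt{V_1})^2}.
\end{equation}
\end{theorem}

\noindent Equation~(\ref{sq}) now holds with $\sigma_u^2=V_u+c_u^2v$. Hence, for
$M=o(N)$, these readers have exponent exactly $\tilde\kappa$, again attained by
one squeezed mode.

\textit{Conclusion}.~For pure loss and without feed-forward, one squeezed mode
has the best exponent among all Gaussian readers, and among all readers with a
local receiver. To do better with a Gaussian receiver one needs both
non-Gaussian light and joint detection, and together they suffice for every
memory. We have not found the exact exponent for that combination. It is larger
than $\kappa$ and at most $-2\ln\mu$. Feed-forward at unlimited bandwidth also
remains open. Finally, our lower bounds hold at every energy, but our comparisons
between readers are asymptotic. They do not rank the readers at the few-photon
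working points plotted in Ref.~\cite{Pir}.

\section*{Appendix (Supplemental Material)}

Section~I proves two inequalities for non-negative functions.
Sections~II--V prove Theorems~\ref{local}--\ref{noise} in order.

If a measurement has outcome densities $p_0$ and $p_1$, the best decision rule
has $2P_{err}=\int\min(p_0,p_1)$. This expression is concave in $(p_0,p_1)$. The
bounds in Theorems~\ref{local} and~\ref{gauss} are convex and decreasing in $N$.
By Jensen's inequality, they therefore pass from individual states to mixtures,
even if the receiver knows which component was sent.

\section*{I. Non-negative wave functions}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\|f\|$ be
the $L^2(\gamma)$ norm, and put $\D(f)=\int|\nabla f|^2d\gamma$. Let $X_0,X_1$
be jointly Gaussian, each with law $\gamma$, and with
$\E X_0X_1^T=\mu\mathbf I$. Here $0\le\mu<1$ and $\kappa=2(1-\mu)/(1+\mu)$.

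\begin{lemma}\label{pos}
If $f\ge0$, $\|f\|=1$ and $\D(f)<\infty$, then
$\E f(X_0)f(X_1)\ge e^{-\kappa\D(f)}$.
\end{lemma}

With the larger constant $\ln(1/\mu)$ in place of $\kappa$, this is Jensen's
inequality for the photon number, and it needs no positivity. Inequality
(\ref{dv}) below, with that larger constant, goes back to Donsker and Varadhan
\cite{DV}. For $\mu=0$ and $h=f^2$ it is Gross's logarithmic Sobolev inequality.
We follow his route through a two-point inequality and the central limit theorem
\cite{Gross}.

\textit{Proof}.~We first work on $\{\pm1\}^k$ with the uniform measure. Let
$\mathsf P_i$ be the Markov operator that keeps coordinate $i$ with probability
$(1+\mu)/2$ and flips it otherwise, and let
$\mathsf P=\mathsf P_1\cdots\mathsf P_k$. Let $\partial_if$ be half the
difference between the two values of $f$ along coordinate $i$. We claim that,
for all real $f$ and positive $h$,
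\begin{equation}
\E\Big[f^2\ln\frac h{\mathsf Ph}\Big]\le\kappa\sum_i\E(\partial_if)^2 .
\label{dv}
\end{equation}

Let $k=1$. Constant $h$ is trivial, so by scaling and symmetry we may take
$h(\pm1)=1\pm\eta$ with $0<\eta<1$. Put
\[
v=\ln\frac{1+\eta}{1+\mu\eta}>0,\qquad w=\ln\frac{1-\mu\eta}{1-\eta}>0 .
\]
The claim reads $vf_+^2\le wf_-^2+\frac\kappa2(f_+-f_-)^2$. Direct substitution
gives
\[
\tfrac12\coth\tfrac v2-\tfrac12\coth\tfrac w2
=\frac{2+(1+\mu)\eta}{2(1-\mu)\eta}-\frac{2-(1+\mu)\eta}{2(1-\mu)\eta}
=\frac2\kappa ,
\]
and in particular $v<w$. The function $\frac12\coth\frac x2-\frac1x$ is
increasing for $x>0$, since $2\sinh\frac x2>x$. Hence
$\frac1v\ge\frac1w+\frac2\kappa$. By Cauchy--Schwarz,
\[
f_+^2\le\Big(\frac1w+\frac2\kappa\Big)
\Big[wf_-^2+\frac\kappa2(f_+-f_-)^2\Big],
\]
which proves the case $k=1$. For general $k$, set $h_0=h$ and
$h_i=\mathsf P_ih_{i-1}$. Then
$\ln(h/\mathsf Ph)=\sum_i\ln(h_{i-1}/\mathsf P_ih_{i-1})$. Applying the case
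$k=1$ to the $i$th term, with the other coordinates fixed, proves (\ref{dv}).

Now take $h=f>0$. Jensen's inequality for the weight $f^2/\E f^2$ gives
\[
\frac{\E[f\,\mathsf Pf]}{\E f^2}
\ge\exp\Big[-\kappa\,\frac{\sum_i\E(\partial_if)^2}{\E f^2}\Big].
\]
Let $f$ be a positive constant plus a non-negative smooth function of compact
support on $\mathbb R^n$. Replace each of its arguments by a sum of $l$
independent signs divided by $\sqrt l$. As $l\to\infty$, the central limit
theorem shows that the three expectations above tend to $\E f(X_0)f(X_1)$,
$\|f\|^2$ and $\D(f)$. Such functions approximate every non-negative $f$ in the
norm $(\|f\|^2+\D(f))^{1/2}$, and the three limits are continuous in this norm.
$\blacksquare$

The error probability involves a minimum rather than a product. We pass from one
to the other by IMS localization \cite{IMS} in the variable $\ln f$.

\begin{lemma}\label{min}
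If $f\ge0$, $\|f\|=1$ and $\kappa\D(f)\le K$, then
$\E\min\{f(X_0)^2,f(X_1)^2\}\ge e^{-K-5K^{1/3}}$.
\end{lemma}

\textit{Proof}.~If $K=0$ then $f=1$. Otherwise put $\ell=\pi K^{1/3}$. Let
$\chi(x)=\sqrt{2/\ell}\,\sin(\pi x/\ell)$ on $[0,\ell]$ and $\chi=0$ elsewhere.
Then $\int\chi^2=1$, $\int\chi\chi'=0$ and $\int\chi'^2=\pi^2/\ell^2$. For real
$z$ define $f_z=f\,\chi(\ln f-z)\ge0$, with $f_z=0$ where $f=0$. The chain rule
gives $\nabla f_z=(\chi+\chi')(\ln f-z)\,\nabla f$, so that
\[
\int\|f_z\|^2dz=1,\qquad
\kappa\int\D(f_z)\,dz=\Big(1+\frac{\pi^2}{\ell^2}\Big)\kappa\D(f)
\le K+K^{1/3}.
\]
Apply Lemma~\ref{pos} to $f_z/\|f_z\|$ whenever $f_z\ne0$. Jensen's inequality
for the measure $\|f_z\|^2dz$ then gives
\[
\int\E f_z(X_0)f_z(X_1)\,dz\ge e^{-K-K^{1/3}}.
\]
On the other hand, $\int f_z(x)f_z(x')\,dz$ is at most $f(x)f(x')$, and it
vanishes unless $|\ln f(x)-\ln f(x')|\le\ell$. It is therefore at most
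$e^\ell\min\{f(x)^2,f(x')^2\}$. Since $\pi+1<5$, the lemma follows.
$\blacksquare$

\section*{II. Proof of the local-receiver bound}

The outcome of the idler measurement does not depend on $u$. It prepares an
ensemble of signal states whose average energy is at most $N$. By the remark on
mixtures, it suffices to treat a pure signal state and a fixed Gaussian
measurement on its reflection.

Every Gaussian ancilla can be prepared from vacua by a Gaussian unitary and a
partial trace. The measurement is thus a joint measurement of commuting linear
combinations of the quadratures of $n$ modes, namely the reflected modes and some
vacua. These combinations span an isotropic subspace of phase space. Enlarging it
to a Lagrangian subspace can only help the receiver, and a passive unitary maps
any Lagrangian subspace to the span of $q_1,\dots,q_n$. Now $\mathcal E(r)$ fixes
the vacuum, $\mathcal E(r)^{\otimes n}$ commutes with passive unitaries, and
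passive unitaries preserve the energy. We may therefore assume that all $n$ modes
are signals and that the receiver measures $q_1,\dots,q_n$.

Represent the input by $\psi\in L^2(\gamma)$, so that $q_j$ is multiplication by
$x_j$ and $a_j=\partial/\partial x_j$. The energy is then $\D(\psi)$, and
$f=|\psi|$ satisfies $\D(f)\le\D(\psi)\le N$. The outcome under bit $u$ is
distributed as $c_uQ+s_uZ$, where $Q\sim f^2\gamma$ and $Z\sim\gamma$ are
independent.

Take independent $Y,Y'\sim\gamma$, and set $X_u=c_uY+s_uY'$ and
$Z_u=s_uY-c_uY'$. For each $u$, the vectors $X_u$ and $Z_u$ are independent with
law $\gamma$, and $Y=c_uX_u+s_uZ_u$. If we reweight the law of $(Y,Y')$ by
$f(X_u)^2$, then $Y$ has the law of the outcome under bit $u$. Revealing $Y'$ as
well can only reduce the error, so
\[
2P_{err}\ge\E\min\{f(X_0)^2,f(X_1)^2\}.
\]
The correlation of $X_0$ and $X_1$ is $c_0c_1+s_0s_1=\mu$. Lemma~\ref{min} with
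$K=\kappa N$ proves Theorem~\ref{local}. $\blacksquare$

\section*{III. Proof of the bound for Gaussian readers}

It suffices to treat one Gaussian state, and we may assume $K:=\kappa N>0$. Let
$\mathbf d\in\mathbb R^{2M}$ be the mean of the signal quadratures. The signal
energy is $N_d+N_v\le N$, where $N_d=|\mathbf d|^2/4$ and $N_v$ is the signal
energy of the centred state.

Count the vacuum ancillas of the receiver as idlers. The measured observables can
then be written $A\mathbf x_R+B\mathbf x_I$, and we may take them to be linearly
independent. At reflectivity $\cos^2\phi$ the outcome is normal. Its mean is
$\cos\phi\,A\mathbf d$ plus a constant. Its covariance $\Sigma(\phi)$ is positive
definite and smooth in $\phi$. The vacuum entering at the cell is independent of
all other modes, so
\begin{equation}
\Sigma(\phi)\ge\sin^2\!\phi\;AA^T .
\label{floor}
\end{equation}
Put $\Sigma_u=\Sigma(\phi_u)$, and let $\lambda_i$ be the eigenvalues of
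$\Sigma_0^{-1}\Sigma_1$.

\textit{The covariances}.~We use two known facts.

(a) For any transmitter with $N_v$ mean signal photons, the quantum Fisher
information about $\phi$ is at most $4N_v$ \cite{QFI}. Hence so is the Fisher
information of any measurement \cite{BC}. For the centred state this reads
$\frac12\mathrm{Tr}[(\Sigma^{-1}\Sigma')^2]\le4N_v$.

(b) Every smooth path of positive definite matrices from $\Sigma_1$ to $\Sigma_0$
satisfies
$\int\sqrt{\mathrm{Tr}[(\Sigma^{-1}\Sigma')^2]}\,d\phi\ge(\sum_i\ln^2\lambda_i)^{1/2}$
\cite{Bhatia}.

Together with $\theta^2\le2\kappa$, they give
\begin{equation}
\sum_i\ln^2\lambda_i\le8\theta^2N_v\le16\kappa N_v .
\label{logs}
\end{equation}

\textit{The Chernoff function}.~After an affine change of variables, $p_0$ is
standard normal, and $p_1$ has independent coordinates with means $m_i$ and
variances $\lambda_i$. For $0<t<1$ put $w_i=t\lambda_i+1-t$ and $\omega=t(1-t)$.
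Then $J(t):=-\ln\int p_0^tp_1^{1-t}=J_d+J_v$, where
\[
J_d=\sum_i\frac{\omega m_i^2}{2w_i},\qquad
J_v=\frac12\sum_i(\ln w_i-t\ln\lambda_i).
\]
In the original variables,
$J_d=\frac\omega2(c_1-c_0)^2\,\mathbf d^TA^T[t\Sigma_1+(1-t)\Sigma_0]^{-1}A\mathbf d$.
By (\ref{floor}) and Cauchy--Schwarz,
\[
t\Sigma_1+(1-t)\Sigma_0\ge[ts_1^2+(1-t)s_0^2]AA^T\ge\omega(s_0+s_1)^2AA^T ,
\]
so $J_d\le\kappa N_d$. Hoeffding's lemma \cite{Hoef} for a Bernoulli variable
states that $\ln w_i-t\ln\lambda_i\le\frac18\ln^2\lambda_i$. By (\ref{logs}),
$J_v\le\kappa N_v$. Hence $J(t)\le K$.

We also have $w_i^2\ge4\omega\lambda_i$ and
$|\lambda_i-1|\le\max(1,\lambda_i)|\ln\lambda_i|\le w_i|\ln\lambda_i|/\omega$.
Therefore
\begin{equation}
0\le-J''=\sum_i\Big[\frac{m_i^2\lambda_i}{w_i^3}
+\frac{(\lambda_i-1)^2}{2w_i^2}\Big]
\le\frac{J_d}{2\omega^2}+\frac{8\kappa N_v}{\omega^2}\le\frac{8K}{\omega^2}.
\label{second}
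\end{equation}

\textit{The error probability}.~We use exponential tilting, as in
Ref.~\cite{SGB}. Under the density $e^{J(t)}p_0^tp_1^{1-t}$, the variable
$\Lambda=\ln(p_0/p_1)$ has mean $-J'$ and variance $-J''$. Moreover
\[
\min(p_0,p_1)=p_0^tp_1^{1-t}\,e^{-\max\{t\Lambda,\,-(1-t)\Lambda\}},
\]
and the maximum is a $1$-Lipschitz function of $\Lambda$. Jensen's inequality
gives
\begin{equation}
-\ln(2P_{err})\le J+\max\{-tJ',(1-t)J'\}+\sqrt{-J''}.
\label{tilt}
\end{equation}
Let $\delta=\frac12(1+K)^{-1/4}$, and let $t$ maximize $J$ on
$[\delta,1-\delta]$. If $t$ is interior, then $J'=0$. If $t=\delta$, then
$J'\le0$, and concavity together with $J(1)=0$ gives $-J'\le J/(1-\delta)\le2K$.
The case $t=1-\delta$ is symmetric. In every case the middle term of (\ref{tilt})
is at most $2\delta K$. Since $\omega\ge\delta/2$, Eq.~(\ref{second}) yields
\[
-\ln(2P_{err})\le K+2\delta K+\frac{2\sqrt{8K}}\delta\le K+13(1+K)^{3/4}.
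\]
This proves Theorem~\ref{gauss}. $\blacksquare$

\section*{IV. Proof of the Bell-receiver theorem}

Let $a$ and $b$ be the annihilation operators of a signal and its idler. For
complex $|t|<1$, the TMSV state
$|t\rangle=\sqrt{1-|t|^2}\sum_nt^n|n,n\rangle$ is the unique state annihilated by
$a-tb^\dagger$ and $b-ta^\dagger$. With this input and bit $u$, the Bell outcome
$y$ is a centred circular complex Gaussian with
\begin{equation}
\E|y|^2=v_u(t):=\frac{|1-c_ut|^2}{1-|t|^2}.
\label{var}
\end{equation}
For the input $|t\rangle^{\otimes M}$, the variable $X/v_u(t)$ is thus a sum of
$M$ independent exponentials of mean $1$. Put $\Gamma(w)=e^{2w}-1-2w$. By the
Chernoff bound, such a sum exceeds $Me^{2w}$ (if $w\ge0$), or falls below
$Me^{2w}$ (if $w\le0$), with probability at most $e^{-M\Gamma(w)}$.

The receiver decides $u=1$ when $X\le Me^{2\beta}$. We call $E$
\textit{achievable} if this receiver and transmitters of the form (\ref{state})
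give $P_{err}\le e^{-EN}$ for all large $N$.

\begin{lemma}\label{ach}
Let $0<\xi<\eta<\infty$ with $c_0\le\tanh\eta\le c_1$. Let $\beta$ be real and
$\delta_0,\delta_1<\eta-\xi$. Put $\nu_\delta=\sinh^2(\eta-\xi-\delta)$, write
$\nu$ for its value at $\delta=0$, and define
\begin{align*}
D(\delta)&=\nu\ln\frac\nu{\nu_\delta}-(1+\nu)\ln\frac{1+\nu}{1+\nu_\delta},\\
w_u&=\beta-\ln[\cosh(\xi+\delta_u)-c_u\sinh(\xi+\delta_u)],\\
E_u&=\Gamma(w_u)-D(\delta_u).
\end{align*}
If $w_0\le0\le w_1$, every $E<\min(E_0,E_1)/\sinh^2\xi$ is achievable.
\end{lemma}

We bound our state by a multiple of a mixture of product states, as in the
postselection technique \cite{post}. The gain comes from using a different
mixture for each value of the bit.

\textit{Proof}.~Put $g=\tanh\eta$, and define the Gaussian unitary $U$ by
\[
U^\dagger aU=\frac{gb^\dagger-a}{\sqrt{1-g^2}},\qquad
U^\dagger bU=\frac{b-ga^\dagger}{\sqrt{1-g^2}} .
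\]
Comparing annihilators shows that $U|z\rangle$ equals $|t(z)\rangle$ up to a
phase, where $t(z)=(g-z)/(1-gz)$. Take the state (\ref{state}) with
$m=\lfloor M\nu\rfloor$. Since
$\sum_ja_jb_j|e_k\rangle=\sqrt{k(M+k-1)}\,|e_{k-1}\rangle$, its signal energy
divided by $M$ tends to
\begin{equation}
\frac{\nu+g^2(1+\nu)-2g\sqrt{\nu(1+\nu)}}{1-g^2}=\sinh^2\xi .
\label{energy}
\end{equation}

Fix $u$ and put $R=\tanh(\eta-\xi-\delta_u)\in(0,1)$. The average of
$|z\rangle\langle z|^{\otimes M}$ over the circle $|z|=R$ is
\[
\sum_kp_k|e_k\rangle\langle e_k|,\qquad p_k=\binom{M+k-1}{k}(1-R^2)^MR^{2k}.
\]
By Stirling's formula, $p_k=e^{-MD(\delta_u)+o(M)}$ uniformly for $m\le k<m+W$.
The projector onto a unit vector in this window is at most the projector onto the
whole window. Hence
\begin{equation}
|\psi\rangle\langle\psi|\le e^{MD(\delta_u)+o(M)}
\int_0^{2\pi}\frac{d\vartheta}{2\pi}\;
|t(Re^{i\vartheta})\rangle\langle t(Re^{i\vartheta})|^{\otimes M}.
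\label{dom}
\end{equation}
Substitution in (\ref{var}) gives
\[
v_u(t(z))=\frac{|1-gc_u+(c_u-g)z|^2}{(1-g^2)(1-|z|^2)} .
\]
Because $c_0\le g\le c_1$, the point $z=R$ minimizes this on the circle when
$u=0$, and maximizes it when $u=1$. In each case it is the worst point for the
test. There $t=\tanh(\xi+\delta_u)$ and $e^{2\beta}/v_u=e^{2w_u}$.

Every state under the integral in (\ref{dom}) therefore has error at most
$e^{-M\Gamma(w_u)}$ under bit $u$. The error is a positive linear functional of
the input, so $\psi$ has error at most $e^{-ME_u+o(M)}$ under bit $u$. By
(\ref{energy}) we may take $M=\lfloor N/(\sinh^2\xi+\epsilon)\rfloor$, for any
$\epsilon>0$ and all large $N$. $\blacksquare$

\textit{Memories with $r_1<1$}.~Take $\tanh\eta=c_1$, and put
$h=\coth2\eta=(1+c_1^2)/(2c_1)$ and $\tau=\tan(\theta/2)$. We expand for small
$\xi$. With $\zeta=\eta-\xi$, differentiation gives
\[
D'(\delta)=2\,\frac{\cosh2\zeta-\cosh2(\zeta-\delta)}{\sinh2(\zeta-\delta)}
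=4\delta+4\delta^2\coth2\zeta+O(\delta^3).
\]
For $\delta,w=O(\xi)$ we thus have
\begin{equation}
D(\delta)=2\delta^2+\tfrac43h\delta^3+O(\xi^4),\qquad
\Gamma(w)=2w^2+\tfrac43w^3+O(\xi^4).
\label{exp}
\end{equation}
The identities $c_1-c_0=\tau(s_0+s_1)$ and $s_0-s_1=\tau(c_0+c_1)$ allow us to
define
\[
\bar c=c_0+\tau s_0=c_1-\tau s_1,\qquad \bar s=s_0-\tau c_0=s_1+\tau c_1 .
\]
Put $\omega_0=-\tau/s_0$ and $\omega_1=\tau/s_1$, so that
$\bar c=c_u-s_u^2\omega_u$ and $\bar s=s_u(1+c_u\omega_u)$ for both $u$. For a
constant $\alpha$ to be fixed, choose
\begin{equation}
\delta_u=c_u\omega_u\xi,\qquad
\beta=-\bar c\,\xi+(\bar s^2/2+\alpha)\,\xi^2 .
\label{choice}
\end{equation}
Since $\ln(\cosh x-c_u\sinh x)=-c_ux+s_u^2x^2/2+O(x^3)$, we get
$w_u=\omega_u\xi+\alpha\xi^2+O(\xi^3)$. In particular $w_0<0<w_1$ for small
$\xi$. Using (\ref{exp}) and $\kappa=2\tau^2$,
\begin{equation}
E_u=\kappa\xi^2+4\omega_u\Big[\alpha+\frac{\tau^2}3F(c_u)\Big]\xi^3+O(\xi^4),
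\qquad F(c):=\frac{1-hc^3}{1-c^2}.
\label{cubic}
\end{equation}
Now $F'(c)=c\,[2-hc(3-c^2)]/(1-c^2)^2$. For $0<c\le c_1$ the bracket is at least
its value at $c_1$, which is $(1-c_1^2)^2/2>0$. Hence $F(c_0)<F(c_1)$. Take
$\alpha=-\tau^2[F(c_0)+F(c_1)]/6$. As $\omega_0<0<\omega_1$, the cubic
coefficient in (\ref{cubic}) is then positive for both $u$. Since
$\sinh^2\xi=\xi^2+O(\xi^4)$, a small fixed $\xi$ gives
$\min(E_0,E_1)>\kappa\sinh^2\xi$. Lemma~\ref{ach} provides an achievable
$\kappa'>\kappa$.

\textit{Ideal memories}.~Let $r_1=1$, so that $\eta$ may be arbitrarily large.
For fixed $\xi$ and $\delta$, we have $D(\delta)\to\Gamma(\delta)$ as
$\eta\to\infty$. Fix $\xi>0$ and $\delta_0$ such that $w_0<0$ at $\beta=-\xi$,
and let
\[
E_*=\Gamma(w_0)-\Gamma(\delta_0)\qquad\text{at }\beta=-\xi .
\]
Now take $\beta=-\xi+\epsilon$ with $\epsilon>0$. Then $w_1=\epsilon+\delta_1$,
and $E_1\to(e^{2\epsilon}-1)e^{2\delta_1}-2\epsilon$ as $\eta\to\infty$. Choose
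first $\epsilon$ small, then $\delta_1$ large, and then $\eta$ large.
Lemma~\ref{ach} shows that every $E<E_*/\sinh^2\xi$ is achievable.

Here $\bar c=1$ and $\bar s=\tau$, so $\beta=-\xi$ is the choice (\ref{choice})
with $\alpha=-\tau^2/2$. With $\delta_0=c_0\omega_0\xi$, the quantity $E_*$ has
the expansion (\ref{cubic}) for $u=0$ and $h=1$. In that case
$F(c_0)=c_0+1/(1+c_0)<3/2$, so the cubic coefficient is positive. Again some
$\kappa'>\kappa$ is achievable.

For the explicit constant, choose instead
\[
e^{2\delta_0}=\frac32,\qquad e^{2(\xi+\delta_0)}=1+\frac6{1-c_0}.
\]
Then $\cosh(\xi+\delta_0)-c_0\sinh(\xi+\delta_0)=4e^{-\xi-\delta_0}$, so
$e^{2w_0}=3/32$ and
\[
E_*=4\ln2-\frac{45}{32}>1.366 .
\]
Also $e^{2\xi}=\frac23+\frac4{1-c_0}$, so
$\sinh^2\xi<(e^{2\xi}-1)/4<1/(1-c_0)$. Thus $1.366\,(1-c_0)$ is achievable.
Taking the larger of the two achievable values proves Theorem~\ref{bell}.
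$\blacksquare$

\section*{V. Proof of the bound for narrowband readers}

Gaussian channels and Gaussian measurements with feed-forward act on a
non-negative Wigner function as classical random maps \cite{ME}. The error is
therefore at least that of an observer who sees the phase-space point of the
reflected modes and the idlers. We also give this observer the input point, whose
law does not depend on $u$. Let $\mathbf x\in\mathbb R^{2M}$ be its signal part.
The idlers then carry no further information, and the observer must distinguish
two normal laws with means $c_u\mathbf x$ and covariances $V_u\mathbf I$.

Let $\sigma_-\le\sigma_+$ be the numbers $\sqrt{V_0}$ and $\sqrt{V_1}$ in
increasing order. In each of the $2M-1$ directions orthogonal to $\mathbf x$, both
densities are at least $\sigma_-/\sigma_+$ times the centred normal density of
variance $\sigma_-^2$. Along $\mathbf x$, put
$z=(c_1-c_0)|\mathbf x|/(\sigma_-+\sigma_+)$, and consider the point between the
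two means that lies $z$ standard deviations from each. At distance $y$ from this
point, both densities are at least
$(2\pi\sigma_+^2)^{-1/2}\exp[-(z+y/\sigma_-)^2/2]$. Multiplying these bounds and
integrating gives
\[
2P_{err}\ge(\sigma_-/\sigma_+)^{2M}\;
\E\,\erfc\sqrt{\tilde\kappa|\mathbf x|^2/4}.
\]
The function $x\mapsto\erfc\sqrt x$ is convex and decreasing, and
$\E|\mathbf x|^2\le4N+2M$. Jensen's inequality proves Theorem~\ref{noise}.
$\blacksquare$

\end{document}
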